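# Consistent Online Convex Optimization: The Price of Few Updates in Every Norm

Claude

*Autonomous unpublished manuscript*

**Abstract**

An online convex optimizer that may change its action only $S$ times in $T$ rounds pays for this restriction in regret. Known bounds on this price are stated in terms of the Euclidean diameter and the dimension. We determine it for every compact convex domain, every norm and every $1\le S\le T$, up to factors polylogarithmic in $S$ alone. Against an oblivious adversary, the minimax regret is of order
$$V(T)+\frac TS\max_{k\le S}k\gamma_k ,$$
where $V(T)$ is the minimax regret with unlimited updates and $\gamma_k$ is the inverse of the sequential fat-shattering dimension of the domain. For example, with Euclidean-Lipschitz losses on the simplex, $\sqrt T\,\mathrm{polylog}\,T$ updates give regret $O(\sqrt T)$ in every dimension $d$. Earlier bounds required about $\min\{T,\sqrt{dT}\}$ updates.

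## 1 INTRODUCTION

Standard no-regret algorithms move in every round, which is a drawback whenever a new action is expensive to deploy. Karimi, Krause, Lattanzi and Vassilvitskii (2019) call the number of changes of action the *consistency cost*. For convex Lipschitz losses, their main theorem (Theorem 8) gives expected regret $O(T^{1-\varepsilon/2})$ at expected consistency cost $O(T^{1/2+\varepsilon/2})$. In terms of a budget $S>\sqrt T$, this is regret $O(T^{3/2}/S)$. They ask whether the trade-off can be improved.

The best general bounds we know of are $O(T/\sqrt S)$, by blocking, and $O(\sqrt T+\sqrt d\,T\log T/S)$, due to Agarwal et al. (2024). Both treat the domain as if it were a Euclidean ball. When $d\ge S$, the second gives nothing beyond the first.

In this work we find the optimal trade-off for each domain and each norm. Write $V(T,S)$ for the minimax regret with $S$ updates. Let $\gamma_k$ be the largest margin at which the domain shatters a depth-$k$ tree of 1-Lipschitz affine functions, and put $\Gamma_S=\max_{k\le S}k\gamma_k$. Theorems 8 and 9 below give universal constants $c,C>0$ such that, for all $1\le S\le T$,
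$$\max\Big\{V(T),\ \frac{c}{\log(2S)}\cdot\frac{T\,\Gamma_S}{S}\Big\}\ \le\ V(T,S)\ \le\ 2V(T)+C\log^4(2S)\,\frac{T\,\Gamma_S}{S}. \tag{1}$$
No smoothness is assumed, and no factor depends on the dimension. The player behind the upper bound never exceeds its budget. The lower bound holds even if the budget is imposed only in expectation.

The algorithm runs a learner at each dyadic time scale. It plays the slowest learner's point plus a magnified difference between two adjacent scales. A fast scale is used rarely and magnified strongly, so the action changes seldom while its mean follows the fastest learner. Convexity lets us charge the cost of the magnification to the comparator.

Section 4 evaluates (1) on concrete domains. For Euclidean-Lipschitz losses on the unit $\ell_p$ ball, $1\le p\le2$, the comparison is as follows, with logarithms omitted. The gain is polynomial for every $p<2$.

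| | Regret with $S$ updates | Updates for regret $O(\sqrt T)$ |
|---|---|---|
| Karimi et al. (2019) | $T^{3/2}/S$ | $T$ |
| Blocking | $T/\sqrt S$ | $T$ |
| Agarwal et al. (2024) | $\sqrt T+\sqrt d\,T/S$ | $\sqrt{dT}$ |
| This paper, upper and lower | $\sqrt T+\min\{S,d\}^{1-1/p}\,T/S$ | $\min\{T^{p/2},\,d^{1-1/p}\sqrt T\}$ |

Our result concerns regret and consistency only. Some of our learners are defined by backward induction, and we claim no bound on running time. We also use $O(\log S)$ subgradients per round, where Karimi et al. use one. On the Euclidean ball itself we recover the known upper bounds, with additional logarithms.

### 1.1 Related Work

The closest work goes by the name of *lazy* online convex optimization. Anava et al. (2015) obtain regret $\sqrt{dT}+dT/S$ up to logarithms. For smooth losses, Sherman and Koren (2021, corrected version) and Agarwal et al. (2023) remove the dimension from the first term. Sherman and Koren also prove an $\Omega(T/S)$ lower bound. For $L$-Lipschitz losses and Euclidean diameter $D$, Agarwal et al. (2024, Theorem 4.5 of the arXiv version) obtain $O(LD(\sqrt T+\sqrt d\,T\log T/S))$ with $S$ expected updates. These algorithms couple consecutive distributions over actions, as Kalai and Vempala (2005) and Geulen et al. (2010) did for experts.

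Blocking goes back to Merhav et al. (2002), and Chen et al. (2020) show that its rate is optimal against adaptive adversaries. Altschuler and Talwar (2018) treat hard budgets on finite action sets. Mhaisen and Iosifidis (2026) treat moving comparators.

Our complexity measure comes from the theory of online learnability. Sequential fat-shattering, covers and symmetrization are due to Rakhlin et al. (2015). Building learners from relaxations is due to Rakhlin et al. (2012), and offset processes to Rakhlin and Sridharan (2014), whose offset is quadratic. Our covering lemma adapts arguments of Littlestone (1988) and Ben-David et al. (2009) to trees with two labels per node, in the spirit of the gapped dimension of Jia et al. (2025). Bullins et al. (2026) recently connected sequential fat-shattering to the oracle complexity of offline convex optimization and characterized it for $\ell_p/\ell_q$ geometries. We prove the estimate of this kind that we need, but do not claim it as new.

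Three further devices are borrowed. Randomized telescoping comes from unbiased Monte Carlo estimation (McLeish, 2011; Rhee and Glynn, 2015). Enforcing constraints by a distance penalty follows Cutkosky and Orabona (2018). Repeating random losses over blocks is a standard way to prove switching lower bounds (see Altschuler and Talwar, 2018).

## 2 PRELIMINARIES

Fix a norm $\|\cdot\|$ on $\mathbb R^d$ with dual norm $\|\cdot\|_\star$, and a compact convex set $\mathcal X$ of diameter $D>0$. Before the game, the adversary fixes convex 1-Lipschitz losses $f_1,\dots,f_T:\mathcal X\to\mathbb R$. (For $L$-Lipschitz losses, multiply all regret bounds by $L$.) In round $t$ the player picks $y_t\in\mathcal X$, possibly at random, and then sees $f_t$. Regret and consistency cost are
$$\mathcal R_T=\sum_{t=1}^Tf_t(y_t)-\min_{x\in\mathcal X}\sum_{t=1}^Tf_t(x),\qquad \kappa_T=\sum_{t=2}^T\mathbf 1_{y_t\ne y_{t-1}}.$$
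For an integer $1\le S\le T$, let $V(T,S)$ be the infimum of the worst-case $\mathbb E[\mathcal R_T]$ over players with $\mathbb E[\kappa_T]\le S$ on every loss sequence. Let $V(T)=V(T,T)$. Padding with zero losses shows that $V(T)$ is nondecreasing.

**Linear Learners** A *linear learner* $\mathcal A$ is a deterministic player for losses $\langle u_t,\cdot\rangle$ with $\|u_t\|_\star\le1$. Its worst-case regret is $\mathcal R_T(\mathcal A)\geq 0$. On linear losses a randomized player can be replaced by its mean, so $\mathcal R_T(\mathcal A)$ can be made smaller than any number exceeding $V(T)$. For the Euclidean norm, online gradient descent gives $V(T)\le\frac32D\sqrt T$ (Zinkevich, 2003).

**Extended Losses** For each $z\in\mathbb R^d$ fix a nearest point $\mathrm{Proj}(z)\in\mathcal X$. Define
$$\hat f_t(z)=\min_{x\in\mathcal X}\{f_t(x)+\|x-z\|\}+\|z-\mathrm{Proj}(z)\|.$$
This function is convex, is 2-Lipschitz, and equals $f_t$ on $\mathcal X$. By the triangle inequality,
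$$f_t(\mathrm{Proj}(z))\le\hat f_t(z). \tag{2}$$

**Trees and Margins** A *tree* of depth $k$ is a sequence $(h_i)_{i\le k}$ in which $h_i$ is a function of the signs $\sigma_1,\dots,\sigma_{i-1}\in\{\pm1\}$. We call $\sigma\in\{\pm1\}^k$ a *path* and suppress the dependence on it. Let $\mathcal H$ be the set of 1-Lipschitz affine functions on $\mathbb R^d$ that vanish somewhere in $\mathcal X$. Every $h\in\mathcal H$ has $|h|\le D$ on $\mathcal X$.

**Definition 1.** An $\mathcal H$-valued tree is *shattered at margin* $\gamma$ if every path $\sigma$ has a witness $x\in\mathcal X$ with $\sigma_ih_i(x)\ge\gamma$ for all $i$. Let $\gamma_k$ be the largest margin at which a tree of depth $k$ is shattered, and let $\Gamma_S=\max_{1\le k\le S}k\gamma_k$.

The largest margin exists by compactness. The sequence $(\gamma_k)$ is nonincreasing.

**Lemma 2.** *(i) $D=2\gamma_1\le2\Gamma_S$. (ii) $\Gamma_S\le V(S)$. (iii) $\gamma_k\le D/(2^{k/d}-1)$, and $\Gamma_S\le\log_2(4d)\,\Gamma_d$.*

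*Proof.* (i) The two witnesses of a depth-one tree are at distance at least $2\gamma_1$. Conversely, take a norming functional of a diameter and shift it to vanish at the midpoint.

(ii) Present the losses $-\sigma_ih_i$ along a uniformly random path of a tree shattered at margin $\gamma_k$. The player's expected loss is zero, and the witness has loss at most $-k\gamma_k$. Thus $k\gamma_k\le V(k)$.

(iii) The $2^k$ witnesses are $2\gamma_k$-separated and lie in a ball of radius $D$. If $\gamma_k>0$, comparing volumes gives $2^k\le(1+D/\gamma_k)^d$. Now put $s=\log_2(4d)$. For $d<k\le sd$ we have $k\gamma_k\le sd\gamma_d$. For $k>sd$, since $a/(2^a-1)$ decreases in $a$, we have $k\gamma_k\le Dsd/(4d-1)\le s\Gamma_d$. □

*Note on notation.* Throughout, $\lambda=\log_2(2S)$. Implied constants are universal, and $\tilde O,\tilde\Theta$ hide only powers of $\lambda$. Expectations over $\sigma$ refer to a uniformly random path.

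## 3 THE ECHO ALGORITHM

Besides a linear learner $\mathcal A$, the algorithm uses auxiliary learners. They may exceed a fixed regret allowance by a small multiple of the comparator's absolute loss.

**Definition 3.** An *$(N,\beta,W)$-offset learner* is a deterministic rule that chooses $x_i\in\mathcal X$ from $h_1,\dots,h_{i-1}$ and guarantees, for all $h_1,\dots,h_N\in\mathcal H$ and all $x\in\mathcal X$,
$$\sum_{i=1}^N\big(h_i(x_i)-h_i(x)-\beta|h_i(x)|\big)\le W.$$

Fix $J\ge1$ and let $n=\lceil T/2^J\rceil$. For $0\le j\le J$, cut time into consecutive *level-$j$ blocks* of $2^{J-j}$ rounds, the last of which may be incomplete. Level $j$ keeps a point $x_t^j\in\mathcal X$ that is constant on each of its blocks. These points define the *candidates*
$$z_t^0=x_t^0,\qquad z_t^j=x_t^0+2^j(x_t^j-x_t^{j-1})\quad(1\le j\le J). \tag{3}$$
Candidate $j\ge1$ will be used with probability $2^{-j}$, and candidate $0$ with probability $2^{-J}$. The mean candidate then telescopes to $x_t^J$.

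After round $t$ we take subgradients $u_t^j\in\partial\hat f_t(z_t^j)$ by a fixed rule and set $w_t^j=u_t^j-u_t^0$. The feedback for the levels below $J$ is
$$v_t^0=-w_t^1+\frac12\sum_{j=1}^J2^{-j}w_t^j,\qquad v_t^j=w_t^j-w_t^{j+1}\quad(1\le j<J). \tag{4}$$
Each $v_t^j$ is a difference of two convex combinations of $u_t^0,\dots,u_t^J$, so $\|v_t^j\|_\star\le4$.

**Algorithm 1** Extrapolated Consistent Hierarchical Optimization (ECHO)

1. Level $J$ runs $\mathcal A$. Each level $j<J$ runs an $(n2^j,\beta_j,W_j)$-offset learner, where $\beta_j=2^{-j}/7$.
2. Draw $\omega\in\{0,1\}^J$ uniformly, once.
3. For $t=1,\dots,T$:
   - Write $(t-1)\bmod2^J$ with $J$ bits, most significant first. Let $I_t$ be the first position where this string differs from $\omega$, or $I_t=0$ if there is none.
   - Play $y_t=\mathrm{Proj}(z_t^{I_t})$.
   - Compute (4), and give the vector $u_t^J/2$ to $\mathcal A$.
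   - For each $j<J$ whose current block $B$ ends at $t$, give learner $j$ the function
   $$h_B(x)=\frac1{4\cdot2^{J-j}}\sum_{s\in B}\langle v_s^j,\,x-x_t^0\rangle\in\mathcal H.$$

**Analysis** Proposition 4 bounds the consistency cost of ECHO and reduces its regret to the allowances $W_j$. Lemma 5 constructs offset learners whose allowances are controlled by $\Gamma_S$. Theorem 8 then follows by choosing $J$, and Theorem 9 shows that no player does substantially better.

### 3.1 Regret

Within a level-0 block, the rounds with $I_t=j\ge1$ are those with one particular $j$-bit prefix. They form a level-$j$ block, on which $z_t^j$ is constant. At most one round has $I_t=0$. Each level-0 block therefore splits into at most $J+1$ intervals of constant play.

The learners' inputs do not depend on $\omega$, so the candidates are deterministic. Also $\mathbb P(I_t=j)=2^{-j}$ for $j\ge1$. Fix $x\in\mathcal X$ and a round, and drop the subscript $t$. Convexity bounds the regret of a candidate in two ways, directly and through $x^0$:
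$$\hat f(z^j)-\hat f(x)\le\langle u^j,z^j-x\rangle,\qquad \hat f(z^j)-\hat f(x)\le\langle u^j,z^j-x^0\rangle+\langle u^0,x^0-x\rangle.$$
Put $a_j=\langle w^j,x-x^0\rangle$. The first right-hand side equals the second minus $a_j$. Taking the smaller one gives
$$\hat f(z^j)-\hat f(x)\le\langle u^0,z^j-x\rangle+\langle w^j,z^j-x^0\rangle-\tfrac12(a_j+|a_j|).$$
Now average over $j=I_t$, using (2), (3) and $w^0=0$, and sum by parts:
$$\begin{aligned}
\mathbb E f(y)-f(x)&\le\langle u^0,x^J-x\rangle+\sum_{j=1}^J\langle w^j,x^j-x^{j-1}\rangle-\frac12\sum_{j=1}^J2^{-j}(a_j+|a_j|)\\
&=\langle u^J,x^J-x\rangle+\sum_{j=0}^{J-1}\langle v^j,x^j-x\rangle-\frac12\sum_{j=1}^J2^{-j}|a_j|.
\end{aligned}$$
The last term pays for all the offsets, because (4) implies
$$\sum_{j=0}^{J-1}\beta_j|\langle v^j,x-x^0\rangle|\le\sum_{j=1}^J\big(\beta_j+\beta_{j-1}+2^{-j-1}\beta_0\big)|a_j|=\frac12\sum_{j=1}^J2^{-j}|a_j|.$$
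Restoring the subscript, we have shown
$$\mathbb Ef_t(y_t)-f_t(x)\le\langle u_t^J,x_t^J-x\rangle+\sum_{j=0}^{J-1}\Big(\langle v_t^j,x_t^j-x\rangle-\beta_j|\langle v_t^j,x-x_t^0\rangle|\Big). \tag{5}$$

Summed over $t$, the first term is at most $2\mathcal R_T(\mathcal A)$. On a level-$j$ block $B$, both $x_t^j$ and $x_t^0$ are constant. By the triangle inequality, the $j$-th summand of (5) contributes at most
$$4\cdot2^{J-j}\big(h_B(x^j)-h_B(x)-\beta_j|h_B(x)|\big)$$
on $B$. Applying Definition 3, with $h=0$ for any unused blocks, proves the following.

**Proposition 4.** *ECHO satisfies $\kappa_T<n(J+1)$ for every $\omega$, and*
$$\mathbb E[\mathcal R_T]\le2\mathcal R_T(\mathcal A)+4\sum_{j=0}^{J-1}2^{J-j}W_j.$$

### 3.2 Offset Learners

The geometry of the domain enters through the next lemma.

**Lemma 5.** *For all integers $N,S\ge1$ and all $\beta\in(0,1]$, there is an $(N,\beta,W)$-offset learner with*
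$$W=48\,\frac{N\Gamma_S}S+216\,\frac{\Gamma_S}\beta\,\log_2(S)\,\ln(5NS).$$

The dependence on $1/\beta$ balances the levels. Going up one level doubles $1/\beta_j$ and halves the block length.

The proof uses two auxiliary lemmas. The first replaces the game by a random process. Put $\psi_{+1}(a)=a$ and $\psi_{-1}(a)=-a-\beta|a|$, and define
$$\mathcal O=\sup_{(h_i)}\ \mathbb E_\sigma\max_{x\in\mathcal X}\sum_{i=1}^N\psi_{\sigma_i}(h_i(x)),$$
where the supremum is over $\mathcal H$-valued trees of depth $N$.

**Lemma 6.** *There is an $(N,\beta,2\mathcal O)$-offset learner.*

*Proof.* Write $h^-=-h-\beta|h|$. For continuous $G:\mathcal X\to\mathbb R$, let $U_0(G)=\max G$ and
$$U_{m+1}(G)=\sup_{h,\tilde h\in\mathcal H}\tfrac12\big[U_m(G+h+\tilde h^-)+U_m(G+h^-+\tilde h)\big].$$
By induction, $U_m$ is finite, monotone and convex, and $U_m(G+c)=U_m(G)+c$ for constants $c$. Unrolling the recursion expresses $U_N(0)$ as the supremum, over pairs of trees, of
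$$\mathbb E_\sigma\max_x\sum_i\big[\psi_{\sigma_i}(h_i(x))+\psi_{-\sigma_i}(\tilde h_i(x))\big].$$
Hence $U_N(0)\le2\mathcal O$.

We claim that for each $G$ and $m$ there is $x\in\mathcal X$ with
$$h(x)+U_m(G+h^-)\le U_{m+1}(G)\qquad\text{for all }h\in\mathcal H. \tag{6}$$
Since $\mathcal X$ is compact, it suffices to satisfy any finite number of these constraints. They are affine in $x$, so by the minimax theorem it suffices to satisfy their average under any finitely supported distribution $\mu$. Let $x$ minimize $\bar h=\mathbb E_\mu h$ over $\mathcal X$, and let $h,\tilde h$ be independent draws from $\mu$. Monotonicity, Jensen's inequality and symmetry give, in turn,
$$\bar h(x)+\mathbb E\,U_m(G+h^-)\le\mathbb E\,U_m(G+h^-+\bar h)\le\mathbb E\,U_m(G+h^-+\tilde h)\le U_{m+1}(G).$$
This proves the claim.

In round $i$, play a point satisfying (6) with $G=\sum_{s<i}h_s^-$ and $m=N-i$. Telescoping yields $\sum_ih_i(x_i)+\max_x\sum_ih_i^-(x)\le U_N(0)$. □

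The second lemma provides covers, and it will also serve in the lower bound. Fix $\delta>0$ and an integer $g\ge1$. A *$(\delta,g)$-grid tree* carries at each node a function $h_i\in\mathcal H$ and two integers with $a_{i,+1}-a_{i,-1}>g$. A set $Y\subseteq\mathcal X$ *realizes* the tree if every path has a point $x\in Y$ with
$$\lfloor h_i(x)/\delta\rfloor=a_{i,\sigma_i}\quad\text{for all }i.$$
Let $\dim_{\delta,g}Y$ be the largest depth that $Y$ realizes. It is nonnegative for nonempty $Y$, and we set it to $-1$ for the empty set.

The two cells at a node are at least $g\delta$ apart. Subtracting the midpoint of this gap from $h_i$ gives a function that changes sign on $\mathcal X$, and so lies in $\mathcal H$. Therefore
$$\dim_{\delta,g}\mathcal X\ge k\ge1\quad\Longrightarrow\quad\gamma_k\ge g\delta/2. \tag{7}$$
In particular the dimension is finite, by Lemma 2(iii).

**Lemma 7.** *Let $k=\dim_{\delta,g}\mathcal X$ and let $(h_i)$ be an $\mathcal H$-valued tree of depth $N$. There is a family $\mathcal C$ of at most $(1+N(2D/\delta+2))^k$ real-valued trees such that, for every path and every $x\in\mathcal X$, some $\xi\in\mathcal C$ satisfies $|h_i(x)-\xi_i|\le(g+1)\delta$ for all $i$ along that path.*

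*Proof.* Given a nonempty $Y$ and $h\in\mathcal H$, let $Y_a=\{x\in Y:\lfloor h(x)/\delta\rfloor=a\}$. Let $\hat a$ be the smallest integer maximizing $\dim Y_a$. If $|a-\hat a|>g$, then $\dim Y_a<\dim Y$. Otherwise both $Y_a$ and $Y_{\hat a}$ would realize trees of depth $\dim Y$, and joining them under the root $h$ would give a deeper tree realized by $Y$.

Fix a path and a point $x$, and start with $Y=\mathcal X$. At step $i$, compute $\hat a$ from $Y$ and $h_i$, and let $a=\lfloor h_i(x)/\delta\rfloor$.

- If $|a-\hat a|\le g$, output $\hat a\delta$.
- Otherwise record $(i,a)$, output $a\delta$, and replace $Y$ by $Y_a$.

Every output is within $(g+1)\delta$ of $h_i(x)$. Since $x$ stays in $Y$, there are at most $k$ records.

The procedure can be replayed from its list of records without knowing $x$. Replayed along an arbitrary path, with output $0$ once $Y$ is empty, a list produces an $i$-th output that depends only on $\sigma_1,\dots,\sigma_{i-1}$. So each list defines a tree. There are at most $N(2D/\delta+2)$ possible records, which gives the bound. □

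*Proof of Lemma 5.* By Lemma 6 it is enough to bound $\mathcal O$. Fix a tree $(h_i)$. Write $\Gamma=\Gamma_S$, $m=\lfloor\log_2S\rfloor$ and $e_\ell=6\Gamma2^{-\ell}$.

For $1\le\ell\le m$, take $\delta=3\Gamma2^{-\ell}$ and $g=1$. Since $\gamma_{2^\ell}\le\Gamma2^{-\ell}<\delta/2$, (7) gives $\dim_{\delta,1}\mathcal X<2^\ell$. Also $2D/\delta\le4S/3$. Lemma 7 thus provides a cover $\mathcal C_\ell$ of accuracy $e_\ell$ and size at most $(5NS)^{2^\ell}$. The family $\mathcal C_0=\{0\}$ is a cover of accuracy $e_0$.

Given $\xi^r\in\mathcal C_r$ for $r\le\ell$, let $\zeta_i^\ell$ be the point closest to zero in
$$\bigcap_{r\le\ell}[\xi_i^r-e_r,\ \xi_i^r+e_r].$$
For $\ell\ge1$ set $\Delta_i^\ell=\zeta_i^\ell-\zeta_i^{\ell-1}$, or $\Delta_i^\ell=0$ if the intersection is empty. This defines at most $(5NS)^{2^{\ell+1}}$ trees $\Delta^\ell$. Their entries are bounded in absolute value by $B_\ell=2e_{\ell-1}=24\Gamma2^{-\ell}$.

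For a given path and point $x$, choose the $\xi^r$ that cover them. The intersections are then nested intervals containing $h_i(x)$, so the sequence $0=\zeta_i^0,\zeta_i^1,\dots,\zeta_i^m,h_i(x)$ is monotone. Both functions $\psi_{\pm1}$ are linear on each half-line and satisfy $\psi_{\pm1}(a)\le|a|$. Consequently
$$\psi_{\sigma_i}(h_i(x))\le\sum_{\ell=1}^m\psi_{\sigma_i}(\Delta_i^\ell)+2e_m,\qquad 2e_m\le\frac{24\Gamma}S. \tag{8}$$

For a sign $s$ we have $\psi_s(a)=s(a+\frac\beta2|a|)-\frac\beta2|a|$. If $s$ is uniform, $|a|\le B_\ell$ and $\eta=4\beta/(9B_\ell)$, then
$$\mathbb E\,e^{\eta\psi_s(a)}\le\exp\big(\tfrac98\eta^2a^2-\tfrac12\eta\beta|a|\big)\le1.$$
Conditioning step by step gives $\mathbb E\exp(\eta\sum_i\psi_{\sigma_i}(\Delta_i^\ell))\le1$ for each tree $\Delta^\ell$. By Jensen's inequality,
$$\mathbb E\max_{\Delta^\ell}\sum_i\psi_{\sigma_i}(\Delta_i^\ell)\le\frac{2^{\ell+1}\ln(5NS)}\eta=\frac{108\,\Gamma\ln(5NS)}\beta.$$
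Together with (8), this yields $\mathcal O\le24N\Gamma/S+108\,m\Gamma\ln(5NS)/\beta$. □

### 3.3 Regret vs. Consistency Trade-offs

We can now prove both sides of (1).

**Theorem 8** (Consistent optimization in every norm)**.** *There is a universal constant $C$ with the following property. For every domain, norm, linear learner $\mathcal A$ and $1\le S\le T$, some player satisfies $\kappa_T\le S$ surely and*
$$\mathbb E[\mathcal R_T]\le2\mathcal R_T(\mathcal A)+C\lambda^4\,\frac{T\Gamma_S}S.$$
*In particular, $V(T,S)\le2V(T)+C\lambda^4T\Gamma_S/S$.*

*Proof.* If $S<64$, any constant action has regret at most $DT\le128\,T\Gamma_S/S$. So assume $S\ge64$, which implies $8\lambda\le S$.

Suppose first that $T\le S^2$. Run ECHO with the learners of Lemma 5 and the smallest $J$ such that $2^J\ge4\lambda T/S$. Then $2^J\le8\lambda T/S\le T\le S^2$, and hence
$$J+1\le2\lambda,\qquad n\le\frac{2T}{2^J}\le\frac S{2\lambda}.$$
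Proposition 4 gives $\kappa_T\le S$. For each $j<J$, using $n2^J\le2T\le2S^2$,
$$2^{J-j}W_j\le96\,\frac{T\Gamma_S}S+1512\cdot2^J\,\Gamma_S\,\lambda\ln(10S^3)=O\Big(\lambda^3\frac{T\Gamma_S}S\Big).$$
There are at most $2\lambda$ such terms, so Proposition 4 gives the regret bound.

Now suppose $T>N:=S^2$. Pad with zero losses and form $N$ groups of $b=\lceil T/N\rceil\le2T/N$ rounds. Apply the first case to the $N$ group averages, holding each action for a whole group. In place of $\mathcal A$, use the learner of Lemma 5 with $\beta=1/S$, shifting each linear loss by a constant so that it lies in $\mathcal H$. As a linear learner it has regret at most $W+ND/S=O(\lambda^2N\Gamma_S/S)$. The regret on the averages is therefore $O(\lambda^4N\Gamma_S/S)$, and the true regret is $b$ times this. □

**Theorem 9** (Lower bound in every norm)**.** *For every domain, norm and $1\le S\le T$,*
$$V(T,S)\ge\max\Big\{V(T),\ \frac{T\Gamma_S}{2400\,\lambda S}\Big\}.$$

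*Proof.* The first bound is immediate. For the second, choose $k\le S$ with $k\gamma_k=\Gamma_S$ and write $\gamma=\gamma_k$. By Lemma 2(i), $\gamma\ge D/(2S)$.

We first extract a grid tree. Let $g=400S$ and $\delta=\gamma/(2g)$, so that $(g+1)\delta<\gamma$. Apply Lemma 7 to a depth-$k$ tree shattered at margin $\gamma$. If $\xi$ covers a path $\sigma$ together with its witness, then $\sigma_i\xi_i>0$ for all $i$. This determines $\sigma$ from $\xi$, one sign at a time. Hence $|\mathcal C|\ge2^k$. Since
$$1+k(2D/\delta+2)\le3203S^3\le(2S)^{12},$$
we get $\dim_{\delta,g}\mathcal X\ge k/(12\lambda)$. So $\mathcal X$ realizes a grid tree of depth $r=\lceil k/(12\lambda)\rceil\le S$.

Consider a node with function $h$ and integers $a_{\pm1}$. Put $\theta_{\pm1}=a_{\pm1}\delta$, so $\theta_{+1}-\theta_{-1}\ge\gamma/2$. The two losses
$$f^s(x)=\frac{\gamma}{2(\theta_{+1}-\theta_{-1})}\,|h(x)-\theta_s|,\qquad s=\pm1,$$
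are convex and 1-Lipschitz. Let $\pi(x)$ be obtained by clipping $h(x)$ to $[\theta_{-1},\theta_{+1}]$ and rescaling this interval to $[-1,1]$. Then
$$f^s(x)\ge\tfrac\gamma4(1-s\pi(x))\ \text{ for all }x,\qquad f^s(x)\le\tfrac\gamma4(1-ss')+\delta\ \text{ if }\lfloor h(x)/\delta\rfloor=a_{s'}. \tag{9}$$

The adversary walks down the grid tree in $r$ phases. A phase consists of $M$ blocks of $b$ rounds, where $rMb\le T$. For each block it draws an independent uniform sign $s$ and repeats the loss $f^s$ of the current node. At the end of a phase it moves to the child given by the majority sign, breaking ties towards $+1$. Remaining rounds have zero loss. This random sequence does not depend on the player.

A sum of $M$ uniform signs has expected absolute value at least $\sqrt{M/2}$, by Khintchine's inequality. So by (9), the point realizing the adversary's path has expected loss at most
$$\tfrac\gamma4\,br\big(M-\sqrt{M/2}\big)+\delta T.$$

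Let $y$ be the player's first action in a block. Because losses are nonnegative, (9) shows that the player's loss on the block is at least
$$\tfrac\gamma4\,b\,\big(1-s\pi(y)-2\cdot\mathbf 1_{\text{the action changes inside the block}}\big).$$
The sign $s$ is independent of $y$ and of the current node, so $\mathbb E[s\pi(y)]=0$. Using $\mathbb E[\kappa_T]\le S$,
$$\mathbb E[\mathcal R_T]\ge\tfrac\gamma4\,Q-\delta T,\qquad Q=b\big(r\sqrt{M/2}-2S\cdot\mathbf 1_{b>1}\big).$$

We can always arrange $Q\ge rT/(38S)$. Let $M_0=\lceil18S^2/r^2\rceil\le19S^2/r^2$.

- If $rM_0\le T$, take $M=M_0$ and $b=\lfloor T/(rM_0)\rfloor\ge rT/(38S^2)$. Then $Q\ge bS$.
- Otherwise $rT<19S^2$. Take $b=1$ and $M=\lfloor T/r\rfloor\ge T/(2r)$. Then $Q\ge\sqrt{rT}/2\ge rT/(2\sqrt{19}\,S)$.

Finally,
$$\mathbb E[\mathcal R_T]\ge\frac{\gamma rT}{152S}-\frac{\gamma T}{800S}>\frac{\gamma rT}{200S}\ge\frac{T\Gamma_S}{2400\,\lambda S}.$$
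Some fixed loss sequence forces at least this expected regret. □

Karimi et al. assume continuously differentiable losses. The construction also works in that class. Replacing $|a|$ by $\sqrt{a^2+\eta^2}$ does not lower the player's loss, and raises the comparator's by at most $\eta T$, where $\eta>0$ is arbitrary.

## 4 APPLICATIONS TO SPECIFIC GEOMETRIES

Lemma 2 and Theorem 8 turn any bound on unrestricted regret into a bound with few updates:
$$V(T,S)\le2V(T)+\tilde O\Big(\frac TS\,V(\min\{S,d\})\Big).$$
For the Euclidean norm this is $O(D\sqrt T)+\tilde O(DT\sqrt{\min\{S,d\}}/S)$. For the $\ell_1$ ball with its own norm, exponential weights gives $V(T)=O(\sqrt{T\log 2d})$. When $S\ge d$, the bound then becomes $O(\sqrt{T\log 2d})+\tilde O(\sqrt d\,T/S)$.

Larger gains appear when $\Gamma_S$ is much smaller than $V(S)$. The classical perceptron argument detects such cases.

**Lemma 10.** *Let $(u_i)_{i\le k}$ be a tree of vectors with $\|u_i\|_2\le1$, and let $\mathcal C$ be a family of fewer than $e^{k/8}$ real-valued trees. Suppose that for every path there are $\xi\in\mathcal C$ and $z$ with $\|z\|_2\le\rho$ such that $\sigma_i(\xi_i+\langle u_i,z\rangle)\ge\gamma>0$ for all $i$. Then $\gamma\le2\rho/\sqrt k$.*

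*Proof.* For each $\xi$, start from $z_1=0$ and predict $\sigma_i$ by the sign of $\xi_i+\langle u_i,z_i\rangle$, with $\mathrm{sign}(0)=1$. After a mistake set $z_{i+1}=z_i+\gamma\sigma_iu_i$, and otherwise keep $z_i$.

For the pair $(\xi,z)$ in the hypothesis, a mistake implies $\sigma_i\langle u_i,z-z_i\rangle\ge\gamma$. The update then lowers $\|z-z_i\|_2^2$ by at least $\gamma^2$. So on every path some predictor makes at most $\rho^2/\gamma^2$ mistakes.

On a random path, a fixed predictor makes at most $k/4$ mistakes with probability at most $e^{-k/8}$, by Hoeffding's inequality. A union bound forces $\rho^2/\gamma^2>k/4$. □

**Corollary 11.** *Let $1\le p\le2\le q\le\infty$, let $\mathcal X$ be the unit $\ell_p$ ball in $\mathbb R^d$, and let $\|\cdot\|=\|\cdot\|_q$. For all $1\le S\le T$,*
$$V(T,S)=\Theta(\sqrt T)+\tilde\Theta\Big(\frac TS\min\{S,d\}^{1-1/p}\Big).$$

*Proof.* The losses are 1-Lipschitz in the Euclidean norm, so $V(T)=O(\sqrt T)$. Random signs on one coordinate give $V(T)=\Omega(\sqrt T)$. The coordinate functionals show that $\gamma_k\ge k^{-1/p}$ for $k\le d$. By Theorems 8 and 9 and Lemma 2(iii), it remains to prove
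$$\gamma_k\le31\,k^{-1/p}\sqrt{\ln(2k)}. \tag{10}$$

We may assume $\gamma_k\ge2/k$. Take a tree $h_i=\langle u_i,\cdot\rangle-c_i$ shattered at margin $\gamma_k$. Since $q\ge2$, we have $\|u_i\|_2\le1$. Let $s=\lfloor k/(60\ln(2k))\rfloor$. Split the witness of a path as $x=x'+z$, where $x'$ keeps its $\min\{s,d\}$ coordinates of largest magnitude. The entries of $z$ have magnitude at most $(s+1)^{-1/p}$, so
$$\|z\|_2\le\rho:=(s+1)^{1/2-1/p}.$$

Call a coordinate *heavy* at step $i$ if the corresponding entry of $u_i$ has magnitude at least $k^{-2}$. At most $k^4$ coordinates are heavy at each step. For each coordinate in the support of $x'$ that is ever heavy along the path, record:

- the first step at which it is heavy;
- its position among that step's heavy coordinates;
- its value in $x'$, rounded to the nearest multiple of $k^{-2}$.

There are at most $(1+3k^7)^s\le(2k)^{7s}<e^{k/8}$ possible lists of records.

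Along any path, a list defines a vector $\hat x_i$ by filling in the coordinates recorded up to step $i$, ignoring invalid or repeated records. Thus $\xi_i=h_i(\hat x_i)$ is a tree. For the list belonging to the path and its witness, each coordinate of $x'$ contributes at most $k^{-2}$ to $|\langle u_i,x'-\hat x_i\rangle|$. Indeed, either it has been filled in or it is not heavy at step $i$. Therefore
$$\sigma_i(\xi_i+\langle u_i,z\rangle)\ge\gamma_k-1/k\ge\gamma_k/2.$$
Lemma 10 gives $\gamma_k\le4\rho/\sqrt k\le4k^{-1/p}(60\ln(2k))^{1/p-1/2}$, which implies (10). □

Margins can only decrease when the domain shrinks, so the upper bound for $p=1$ also holds on the simplex. At the budget $S=T^{1/2+\varepsilon/2}$ of Karimi et al., it gives regret $O(\sqrt T)$ for every fixed $\varepsilon\in(0,1]$ and in every dimension. For $d\ge S$, the best earlier bound was $O(T^{3/4-\varepsilon/4})$.

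Global measures of size cannot replace $\Gamma_S$ in (1). For the Euclidean norm, apply Lemma 10 to the trees $\xi_i=h_i(x')$, with $x'$ ranging over a $\rho$-net of $\mathcal X$. Sudakov's inequality provides a net of size $\exp(O(w^2/\rho^2))$, where $w$ is the Gaussian width of $\mathcal X$. It follows that $\Gamma_S=O(w)$. However, the $\ell_p$ ball has $w=\Omega(d^{1-1/p})$, whereas $\Gamma_S=\tilde O(S^{1-1/p})$ however large $d$ is.

## 5 CONCLUSION

Up to powers of $\log(2S)$, limiting a player to $S$ updates adds $\Gamma_S/S$ to the minimax regret per round, on every convex domain and in every norm. Our upper and lower bounds differ by a factor $O(\log^5(2S))$, and we do not know the right power. By Proposition 4, efficient offset learners are the main missing ingredient for an efficient version of ECHO. We leave open the analogous characterizations for strongly convex losses and submodular utilities.
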